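\documentclass[]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title[Three projections with prescribed Brown measure]{Non-Hermitian sums of three projections with prescribed Brown measure}
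\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If $p$ and $q$ are Hermitian with $2$ atoms each, then the Brown measure of $p+iq$ lies on a hyperbola, whether or not $p$ and $q$ are free. We show that in any $\mathrm{II}_1$ factor, every compactly supported probability measure on $\C$ is the Brown measure of a complex linear combination of $3$ projections. Every such measure is also the Brown measure of some $p+iq$, where $q$ has $2$ atoms of equal weight and $p$ has at most $5$ atoms. For $q$ of this kind, $5$ cannot be replaced by $4$. The operators are not required to be free, and their coefficients and atoms depend on the measure.
\end{abstract}

\maketitle

\section{Introduction}
Consider a finite factor $M$ with normalized trace $\tau$. To each $X\in M$, Brown \cite{Brown} attached a probability measure $\mu_X$ on the spectrum of $X$. It extends both the spectral measure of a normal operator and the normalized eigenvalue count of a matrix.

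For $X=p+iq$ with $p,q$ Hermitian and free, $\mu_X$ is known when $q$ is semicircular \cite{HallHo} and, under conditions on $p$, when $q$ is free Poisson \cite{LNSZ}. Zhou computed it when $p$ and $q$ have $2$ atoms \cite{Zhou}, and studied more atoms in \cite{Zhou2}. With $2$ atoms the measure lies on a hyperbola, and this conclusion does not use freeness \cite[Corollary 4.5]{Zhou}. One may ask whether some weaker restriction survives when a third projection is added, or when $p$ is given a few more atoms.

We will show that none does. Let $M$ be a $\mathrm{II}_1$ factor and let $\mu$ be any compactly supported probability measure on $\C$. For every $c\neq0$, we construct Hermitian $p,q\in M$ with $2$ atoms each and a projection $r\in M$ of arbitrarily small trace such that $p+iq+cr$ has Brown measure exactly $\mu$ (Theorem \ref{thm:perturb}). If $c$ may depend on $\mu$, then no multiple of the identity is needed: $\mu$ is the Brown measure of a complex linear combination of $3$ projections (Theorem \ref{thm:three}).

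We then return to the form $p+iq$, where $q$ has $2$ atoms of equal weight. Here the least number of atoms of $p$ that allows every $\mu$ is $5$. With $4$ atoms, the first five moments of the Brown measure satisfy a relation (Proposition \ref{prop:four}), and with $5$ atoms every $\mu$ occurs (Theorem \ref{thm:five}). Lastly, for $n\times n$ matrices with $n\geq24$ divisible by $4$, the least rank of $r$ that allows $p+iq+cr$ to have every spectrum is $2$ (Theorem \ref{thm:matrix}). In all of these constructions we impose no freeness, and the atoms and coefficients depend on the data and may be very large.

The closest earlier work we know of concerns decompositions of a given operator. Every complex matrix is a linear combination of $3$ idempotents \cite{Rab04,dSP}, but orthogonal projections are much more rigid. Some Hilbert space operators are not complex combinations of $4$ projections \cite{Rab16}. In a $\mathrm{II}_1$ factor, every Hermitian element is a real combination of $4$ projections \cite{WFY}, and $3$ do not suffice \cite{GP}. Applied to a normal operator, this realizes every $\mu$ with $8$ projections. The instability of the Brown measure under small perturbations is also well known \cite{Sniady}, but it does not provide an exactly prescribed measure or a perturbation of the form $cr$.

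Our main tool is a reduction to polynomials with operator coefficients, in which the even part is arbitrary and the odd part satisfies a positivity condition. The idea of prescribing a characteristic polynomial through a perturbation of small rank appears in the work on idempotents cited above. The positivity condition is what allows our projections to be orthogonal. We also use the exact form of Dixmier's averaging theorem due to Wen, Fang and Yao \cite{WFY}.

Section \ref{sec:prelim} collects the facts that we quote, and Section \ref{sec:notation} sets up notation and outlines the construction. Section \ref{sec:realize} passes from polynomials to projections (Proposition \ref{prop:realize}). Section \ref{sec:poly} builds the polynomials (Proposition \ref{prop:complete}). Section \ref{sec:main} combines these steps and proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

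\subsection{Brown measure}
Let $B$ be a finite factor. All traces are normalized, including the trace of $M_n(B)$. The Fuglede--Kadison determinant \cite{FK} of $x\in B$ is $\Delta(x)=\exp\tau(\log\Abs{x})\in[0,\infty)$.

\begin{definition}
The \textbf{Brown measure} of $x\in B$ is the unique compactly supported probability measure $\mu_x$ such that, for all $z\in\C$,
\begin{equation}
\log\Delta(z-x)=\int\log\Abs{z-\lambda}\,d\mu_x(\lambda)\,.
\end{equation}
\end{definition}

Since $\mu_x$ is recovered by taking a distributional Laplacian, it suffices to know the left side outside a finite set. We have $\tau(x^k)=\int z^k\,d\mu_x$ for $k\geq0$ \cite{Brown}.

The determinant is multiplicative and equals $1$ on unitaries. If $x\in M_n(B)$ is block triangular with diagonal blocks $x_j\in M_{n_j}(B)$, then $\Delta(x)^n=\prod_j\Delta(x_j)^{n_j}$ (see \cite{Brown,HS}). For a column $a$ and a row $b$, each with $n$ entries in $B$, the two triangular factorizations of $\left(\begin{smallmatrix}1&a\\b&1\end{smallmatrix}\right)$ therefore give
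\begin{equation}\label{eqn:sylvester}
\Delta(1-ab)^n=\Delta(1-ba)\,.
\end{equation}
They also show that $1-ab$ is invertible exactly when $1-ba$ is.

\subsection{Linear combinations of $2$ projections}
A symmetry is a Hermitian $s$ with $s^2=1$, so that $(1-s)/2$ is a projection. For symmetries $s_1,s_2$,
\begin{equation}\label{eqn:square}
(c_1s_1+c_2s_2)^2=c_1^2+c_2^2+c_1c_2(s_1s_2+s_2s_1)\,.
\end{equation}
The right side has spectrum in a line segment. Thus a complex linear combination of $1$ and two projections has spectrum in a possibly degenerate hyperbola. In particular, $3$ is the smallest possible number in Theorem \ref{thm:three}.

In finite dimensions, a pair of symmetries splits into four joint eigenspaces and $2\times2$ blocks of the following form, with $\theta\in(0,\pi/2)$ \cite{Halmos}:
\begin{equation}\label{eqn:model}
s_1(\theta)=\begin{pmatrix}0&e^{i\theta}\\e^{-i\theta}&0\end{pmatrix},\qquad
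s_2(\theta)=\begin{pmatrix}0&e^{-i\theta}\\e^{i\theta}&0\end{pmatrix}.
\end{equation}
On such a block, (\ref{eqn:square}) is the scalar
\begin{equation}\label{eqn:w}
w(\theta)=c_1^2+c_2^2+2c_1c_2\cos2\theta=(c_1+c_2)^2\cos^2\theta+(c_1-c_2)^2\sin^2\theta\,.
\end{equation}

\subsection{Averaging in $\mathrm{II}_1$ factors}
Let $\cR$ be the hyperfinite $\mathrm{II}_1$ factor. Each $M_n(\cR)$ is isomorphic to $\cR$ and embeds unitally in every $\mathrm{II}_1$ factor. Such embeddings preserve traces and Brown measures, so it suffices to construct our operators in some $M_n(\cR)$. We will use the following part of \cite[Theorem 1.1]{WFY}.

\begin{theorem}[Wen--Fang--Yao]\label{thm:WFY}
If $x$ is an element of a $\mathrm{II}_1$ factor, then the factor contains finitely many unitaries $u_1,\dots,u_N$ such that $\sum_{j=1}^Nu_jxu_j^*=N\tau(x)1$.
\end{theorem}

\section{Notation and Outline of Construction}\label{sec:notation}
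Throughout, $\mu$ is a compactly supported probability measure on $\C$. A Hermitian operator has $k$ atoms if its spectrum consists of $k$ points. The norm of a polynomial is the largest norm of its coefficients.

\begin{definition}
A monic $P\in B[z]$ has \textbf{root measure} $\mu$ if, for all $z\in\C$,
\begin{equation}
\log\Delta(P(z))=\deg P\cdot\int\log\Abs{z-\lambda}\,d\mu(\lambda)\,.
\end{equation}
\end{definition}

Fix an integer $m\geq2$ and put $\ell=2m$. We will consider polynomials of the form
\begin{equation}\label{eqn:P}
P(z)=g(z^2)-Cz\,h(z^2)\,,
\end{equation}
where $g,h\in B[w]$ are monic of degrees $m$ and $m-1$, and $C\in B$ is invertible. We write $g_{m-1}$ for the coefficient of $w^{m-1}$ in $g$.

\begin{definition}
Let $\Pi_0(w)=\prod_{j=1}^m(w-ij)$. A monic $h_0\in\C[w]$ of degree $m-1$ is \textbf{admissible} if $h_0(ij)/\Pi_0'(ij)>0$ for $j=1,\dots,m$.
\end{definition}

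For example, $\Pi_0'/m$ is admissible. As $\Pi_0'(ij)\in i^{m-1}\R$, admissibility is preserved by adding a small real multiple of the constant $i^{m-1}$ or, if $m\geq3$, of $w^{m-3}$.

The construction has four steps:
\begin{enumerate}
\item Find $\chi\in\cR[z]$ of large degree $\ell n$, with root measure $\mu$, whose highest coefficients are scalars.
\item Match these coefficients by a product $d_1\cdots d_n$ of scalar polynomials of degree $\ell$ with controlled odd parts.
\item Add even polynomials off the diagonal of $\diag(d_1,\dots,d_n)$ to obtain $P$ with $\Delta(P)^n=\Delta(\chi)$.
\item Realize the root measure of $P$ as a Brown measure.
\end{enumerate}
We begin with the last step, since it determines which odd parts are allowed.

\section{Brown Measure in Terms of a Polynomial}\label{sec:realize}
In this section, $c_1,c_2\in\C$ satisfy $\Im(c_1\overline{c_2})\neq0$. For $\theta\in(0,\pi/2)$, put
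\begin{equation}
Y(\theta)=c_1s_1(\theta)+c_2s_2(\theta)\,,\qquad
\rho(\theta)=\frac{\Abs{\Im(c_1\overline{c_2})}\sin2\theta}{2(\Abs{c_1}+\Abs{c_2})}\,.
\end{equation}
First, we show that every sufficiently small operator is a compression of $Y(\theta)$. This rests on an easy case of Ando's theorem on the numerical radius \cite{Ando}.

\begin{lemma}\label{lem:compress}
If $T\in B$ and $\norm{T}\leq\rho(\theta)$, then there is a column $u\in B^2$ with $u^*u=1$ and $u^*Y(\theta)u=T$.
\end{lemma}
\begin{proof}
Write $Y(\theta)=\left(\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right)$. Then $\Abs{a}^2-\Abs{b}^2=-4\Im(c_1\overline{c_2})\sin2\theta$ and $\Abs{a}+\Abs{b}\leq2(\Abs{c_1}+\Abs{c_2})$. Hence
\begin{equation}
Z=\frac{\overline aT-bT^*}{\Abs{a}^2-\Abs{b}^2}
\end{equation}
satisfies $aZ+bZ^*=T$ and $\norm{Z}\leq1/4$. The map $A\mapsto1-Z^*A^{-1}Z$ sends $\{A\in B:1/2\leq A\leq1\}$ into itself with Lipschitz constant at most $1/4$. Let $A$ be its fixed point. The column with entries $A^{1/2}$ and $A^{-1/2}Z$ has the required properties.
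\end{proof}

\begin{proposition}\label{prop:realize}
Let $P$ be as in (\ref{eqn:P}), and let $\theta_1,\dots,\theta_m\in(0,\pi/2)$ be distinct. Put $w_j=w(\theta_j)$, $\Pi(w)=\prod_j(w-w_j)$, and
\begin{equation}
E_j=\frac{h(w_j)}{\Pi'(w_j)}\,,\qquad F_j=-\frac{C^{-1}g(w_j)}{\Pi'(w_j)}\,.
\end{equation}
Suppose that each $E_j$ is positive and invertible, with $\lVert E_j^{-1}\rVert\norm{F_j}\leq\rho(\theta_j)$. Then there are symmetries $s_1,s_2\in M_\ell(\C)$ of trace $0$ and a column $v\in B^\ell$ with $v^*v=1$ such that
\begin{equation}
X=c_1s_1+c_2s_2+vCv^*\in M_\ell(B)
\end{equation}
satisfies $\Delta(z-X)^\ell=\Delta(P(z))$ whenever $\Pi(z^2)\neq0$. In particular, if $P$ has root measure $\mu$, then $\mu_X=\mu$. Moreover,
\begin{equation}\label{eqn:compression}
Cv^*(c_1s_1+c_2s_2)v=-g_{m-1}-\sum_jw_j\,.
\end{equation}
\end{proposition}
\begin{proof}
By partial fractions,
\begin{equation}\label{eqn:fractions}
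\frac{h(w)}{\Pi(w)}=\sum_j\frac{E_j}{w-w_j}\,,\qquad
\frac{g(w)}{\Pi(w)}=1-C\sum_j\frac{F_j}{w-w_j}\,.
\end{equation}
Expanding at infinity gives $\sum E_j=1$ and $C\sum F_j=-g_{m-1}-\sum w_j$.

Apply Lemma \ref{lem:compress} to $E_j^{-1/2}F_jE_j^{-1/2}$ and $\theta_j$ to obtain $u_j$. Then $v_j=u_jE_j^{1/2}$ satisfies $v_j^*v_j=E_j$ and $v_j^*Y(\theta_j)v_j=F_j$. Stack the $v_j$ into a column $v$, and let $s_k=\bigoplus_js_k(\theta_j)$ and $Y=c_1s_1+c_2s_2$. Then $v^*v=1$ and (\ref{eqn:compression}) holds.

We have $\det(z-Y)=\Pi(z^2)$ and $(z-Y(\theta_j))^{-1}=(z+Y(\theta_j))/(z^2-w_j)$. From (\ref{eqn:sylvester}) and (\ref{eqn:fractions}),
\begin{equation}
\begin{aligned}
\Delta(z-X)^\ell&=\Abs{\Pi(z^2)}\,\Delta\bigl(1-Cv^*(z-Y)^{-1}v\bigr)\\
&=\Abs{\Pi(z^2)}\,\Delta\Bigl(1-C\sum_j\frac{zE_j+F_j}{z^2-w_j}\Bigr)=\Delta(P(z))\,.
\end{aligned}
\end{equation}
\end{proof}

Observe that $vv^*$ is a projection of trace $1/\ell$. Next, we remove the restriction on $g$ by taking $c_1$ and $c_2$ large.

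\begin{corollary}\label{cor:realize}
Let $B=M_n(\cR)$ or $M_n(\C)$, and let $P$ be as in (\ref{eqn:P}) with
\begin{equation}
h(w)=\diag\bigl(h_1(w-\beta),\dots,h_n(w-\beta)\bigr)\,,
\end{equation}
where $\beta\in\C$ and the $h_k$ are admissible. There is $R_0$ such that, for every $R\geq R_0$, the conclusions of Proposition \ref{prop:realize} hold with
\begin{equation}
c_1=R\,,\qquad c_2=i\sqrt{R^2-\Re\beta}\,,\qquad w_j=\beta+ij\,.
\end{equation}
Here $R_0$ depends only on the $h_k$ and on upper bounds for $\Abs{\beta}$, $\norm{g}$ and $\lVert C^{-1}\rVert$.
\end{corollary}
\begin{proof}
The $E_j$ are positive, invertible, and independent of $\beta$ and $R$. The $F_j$ are bounded in terms of the stated quantities. By (\ref{eqn:w}), $w(\theta_j)=w_j$ when
\begin{equation}
\cos2\theta_j=\frac{\Im w_j}{2R\sqrt{R^2-\Re\beta}}\,.
\end{equation}
As $R\to\infty$, we have $\theta_j\to\pi/4$ and $\rho(\theta_j)/R\to1/4$, uniformly for bounded $\beta$.
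\end{proof}

\section{Construction of the Polynomial}\label{sec:poly}
In this section, we assume $m\geq5$ and put
\begin{equation}
K=7\ell\,,\qquad J=2K^2+6\,.
\end{equation}

\begin{definition}
A monic $\chi\in\cR[z]$ is \textbf{flat} if the coefficients $L_1,\dots,L_K$ in $z^{-\deg\chi}\chi(z)=1+\sum_{k\geq1}L_kz^{-k}$ are scalars.
\end{definition}

Flatness is preserved by taking powers, and by affine changes of variable followed by rescaling to a monic polynomial.

\begin{lemma}\label{lem:flat}
There are $n\geq2J+1$ and a flat $\chi\in\cR[z]$ of degree $\ell n$ with root measure $\mu$.
\end{lemma}
\begin{proof}
As $\cR$ contains $L^\infty[0,1]$, it contains a normal $T$ with spectral measure $\mu$. Start with $\chi=z-T$. Suppose that $\chi$ has root measure $\mu$ and that $L_1,\dots,L_{k-1}$ are scalars. Apply Theorem \ref{thm:WFY} to $L_k$, and replace $\chi$ by $\prod_ju_j\chi u_j^*$. The root measure is unchanged, and the first $k-1$ coefficients remain scalars. The $k$-th is $\sum_ju_jL_ku_j^*$ plus a scalar, so it is a scalar. After $K$ steps $\chi$ is flat, and a suitable power has the required degree.
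\end{proof}

We fix this $\chi$ and $n$. To compare highest coefficients, put $t=1/z$ and work in $\C[t]/(t^{K+1})$. Let $\fm^k$ be the ideal generated by $t^k$, and identify a rational function that is regular at infinity with its truncated expansion in $t$. For a flat polynomial $f$, put $\hat f=z^{-\deg f}f\in1+\fm$. The logarithm is a polynomial bijection from $1+\fm$ to $\fm$ that turns products into sums.

We will perturb polynomials by elements of one of the two spaces
\begin{equation}
\cE=\Span\{1,z^2,\dots,z^{\ell-2}\}\,,\qquad\cE'=\Span\{1,z^2,\dots,z^{\ell-4}\}\,.
\end{equation}
Neither changes the odd part, and the second also leaves $g_{m-1}$ unchanged. The letter $\cF$ denotes either space. For a monic $d\in\C[z]$ of degree $\ell$, let $V_\cF(d)\subset\fm$ be the non-unital algebra generated by $\{e/d:e\in\cF\}$.

\begin{lemma}\label{lem:algebra}
Suppose that $\hat d=1-ct+\cdots$ with $c\neq0$, and let $d^+=d+\gamma z^{\ell-2}$ with $\gamma\neq0$. Then
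\begin{equation}
V_\cE(d)=\C(t^2+ct^3)+\fm^4\,,\qquad V_{\cE'}(d)+V_{\cE'}(d^+)=\C(t^4+ct^5)+\fm^6\,.
\end{equation}
\end{lemma}
\begin{proof}
The generators for $d$ are $x_k=t^{2k}/\hat d$, with $1\leq k\leq m$ for $\cE$ and $2\leq k\leq m$ for $\cE'$. Each right side is an algebra containing the relevant generators, which gives one inclusion.

Conversely, $x_k$ vanishes to order exactly $2k$, and $x_{j+k}-x_jx_k$ vanishes to order exactly $2(j+k)+1$. So $V_\cE(d)$ has elements of orders $2$ and $5$, hence of every order from $4$ to $K$. It therefore contains $\fm^4$, as well as $x_1$.

Similarly, as $m\geq5$, $V_{\cE'}(d)$ has elements of orders $4,6,9,11$, hence of every order from $8$ to $K$. The missing order $7$ is supplied by
\begin{equation}
\frac{t^4}{\hat d}-\frac{t^4}{\hat d^+}-\gamma\frac{t^6}{\hat d}=\gamma t^6\,\frac{1-\hat d^+}{\hat d\,\hat d^+}=\gamma ct^7+\cdots\,.
\end{equation}
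Thus the sum of the two algebras contains $\fm^6$, as well as $x_2$.
\end{proof}

Next, we obtain every element of $V_\cF(d)$ from a product of perturbations of $d$. Suppose that $e_1,\dots,e_N\in\cF$ and positive integers $k_1,\dots,k_N\leq K$ are given, with $N\leq K$. For $y\in\C^N$, put
\begin{equation}
\Lambda_d(y)=\sum_{j=1}^N\log\bigl(1-y_j(e_j/d)^{k_j}\bigr)\in V_\cF(d)\,.
\end{equation}
Let $\cL_d(y)$ be the list of the polynomials $d-\omega e_j$, where $\omega$ runs over the $k_j$ roots of $\omega^{k_j}=y_j$ with multiplicity, padded with copies of $d$ to length $K^2$. The factors with index $j$ have product $d^{k_j}-y_je_j^{k_j}$, so
\begin{equation}\label{eqn:list}
\sum_{f\in\cL_d(y)}\log\hat f=K^2\log\hat d+\Lambda_d(y)\,.
\end{equation}

\begin{lemma}\label{lem:products}
Given $d$ and $\cF$, we can choose the $e_j$ and $k_j$ so that $\Lambda_d:\C^N\to V_\cF(d)$ is a bijection with everywhere invertible derivative.
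\end{lemma}
\begin{proof}
Let $V^k$ be the span of the products of at least $k$ generators. Then $V^1=V_\cF(d)$ and $V^{K+1}=0$. By polarization, $V^k/V^{k+1}$ is spanned by the powers $(e/d)^k$ with $e\in\cF$. Choosing a basis of this form for each $k$ gives a basis $\xi_j=(e_j/d)^{k_j}$ of $V_\cF(d)$.

Now $\log(1-y_j\xi_j)+y_j\xi_j\in V^{k_j+1}$. So the coordinate of $\Lambda_d(y)$ along $\xi_j$ is $-y_j$ plus a polynomial in those $y_{j'}$ with $k_{j'}<k_j$. Both claims follow from this triangular form.
\end{proof}

The algebras in Lemma \ref{lem:algebra} do not let us prescribe the first three coefficients. For these, we translate the variable and the odd part.

\begin{lemma}\label{lem:first}
Let $c\neq0$ and let $h_0$ be admissible. Put
\begin{equation}
\chi_\zeta(z)=\chi(z+\zeta)\,,\qquad d_{\alpha,\beta}(z)=z^\ell+\alpha z^{\ell-2}-cz\,h_0(z^2-\beta)\,.
\end{equation}
Then $(\zeta,\alpha,\beta)\mapsto\log\hat\chi_\zeta-n\log\hat d_{\alpha,\beta}$ is a bijection $\C^3\to\fm/\fm^4$ with everywhere invertible derivative.
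\end{lemma}
\begin{proof}
The coefficient of $t$ is $\ell n\zeta$ plus a constant. That of $t^2$ is $-n\alpha$ plus a polynomial in $\zeta$. That of $t^3$ is $-nc(m-1)\beta$ plus a polynomial in $\zeta$ and $\alpha$.
\end{proof}

Finally, we treat the lower coefficients, which are operators.

\begin{definition}
Let $d\in\C[z]$ be monic of degree $\ell$, and let $0<\Abs{\kappa}\leq1$. A \textbf{chain} based on $(d,\kappa)$ is a list $d_1,\dots,d_n\in\C[z]$ of monic polynomials of degree $\ell$ such that
\begin{equation}
d_1=d_2=d_3=d+\kappa z\,,\quad d_{J-2}=d_{J-1}=d_J=d-\kappa z\,,\quad d_k=d\ \text{ for }k>J\,.
\end{equation}
The remaining $2K^2$ polynomials $d_4,\dots,d_{J-3}$ form its \textbf{middle}.
\end{definition}

For any chain,
\begin{equation}\label{eqn:chain}
\sum_{k=1}^n\log\hat d_k=(n-2K^2)\log\hat d+\Gamma+\sum_{k=4}^{J-3}\log\hat d_k\,,
\end{equation}
where $\Gamma=3\log(1-\kappa^2z^2/d^2)\in\fm^6$.

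\begin{proposition}\label{prop:complete}
Let $\psi\in\cR[z]$ be flat of degree $\ell n$, and let $d_1,\dots,d_n$ be a chain with $\sum_k\log\hat d_k=\log\hat\psi$. Then there is $G\in M_n(\cR)\otimes\cF$ such that $P=\diag(d_1,\dots,d_n)+G$ satisfies $\Delta(P(z))^n=\Delta(\psi(z))$ for all $z$. Moreover,
\begin{equation}\label{eqn:bound}
\norm{G}\leq C_0\Abs{\kappa}^{1/n}\bigl(1+\Abs{\kappa}^{-1-\nu}\norm{\psi-d_1\cdots d_n}\bigr)\,,
\end{equation}
where $\nu=1$ for $\cF=\cE$, $\nu=3$ for $\cF=\cE'$, and $C_0$ depends only on $\ell$, $n$ and an upper bound for the $\norm{d_k}$.
\end{proposition}
\begin{proof}
Put $a_j=d_1\cdots d_j$, with $a_0=1$. As $K=7\ell$, the hypothesis says that $\deg(\psi-a_n)<\ell(n-7)$. We first find $e_{jk}\in\cR\otimes\cF$ such that
\begin{equation}\label{eqn:span}
\psi-a_n=\sum_{j=0}^{J}\ \sum_{k=0}^{n-J-2}e_{jk}\,a_jd^k\,.
\end{equation}
Let $b_s=d^s$ for $0\leq s<J-3$, and let $b_s=a_{J-3}d^{s-J+3}$ for $J-3\leq s\leq n-8$. Since $b_s$ is monic of degree $\ell s$, successive division gives $\psi-a_n=\sum_sf_sb_s$, with $f_s\in\cR[z]$ of degree less than $\ell$. Each $f_s$ is a sum of terms $(\kappa z)^ue$ with $0\leq u\leq\nu$ and $e\in\cR\otimes\cF$. For $u\leq3$, the binomial theorem gives
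\begin{equation}
\begin{aligned}
(\kappa z)^u&=\sum_{j=0}^u(-1)^{u-j}\binom uj a_jd^{u-j}\,,\\
(\kappa z)^ua_{J-3}&=\sum_{j=0}^u(-1)^j\binom uj a_{J-3+j}d^{u-j}\,.
\end{aligned}
\end{equation}
Thus $(\kappa z)^ub_s$ is an integer combination of the $a_jd^k$, with $j\leq J$ and $k\leq\max(J-1,n-J-2)=n-J-2$. This proves (\ref{eqn:span}), with $\norm{e_{jk}}=O(\Abs{\kappa}^{-\nu}\norm{\psi-a_n})$.

Let $P$ have the $d_k$ on the diagonal, $-1$ just above the diagonal, $e_{jk}$ in row $n-k$ and column $j+1$, and zeros elsewhere. The $e_{jk}$ occupy rows $J+2,\dots,n$ and columns $1,\dots,J+1$. Define $x_1=1$ and $x_{k+1}=\sum_{j\leq k}P_{kj}x_j$ for $1\leq k\leq n$. Then $x_{j+1}=a_j$ for $j\leq J+1$, while
\begin{equation}
x_{k+1}=d\,x_k+\sum_{j=0}^Je_{j,n-k}\,a_j\qquad\text{for }k\geq J+2\,.
\end{equation}
By (\ref{eqn:span}), $x_{n+1}=\psi$. Hence $P(x_1,\dots,x_n)^T=(0,\dots,0,\psi)^T$.

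Replacing the first column of $P$ by this last vector amounts to right multiplication by a triangular matrix with diagonal $1$. Moving that column to the end produces a lower triangular matrix with diagonal $-1,\dots,-1,\psi$. So $\Delta(P(z))^n=\Delta(\psi(z))$.

To obtain (\ref{eqn:bound}), put $\eta=\Abs{\kappa}^{1/n}$ and replace $P$ by the similar matrix $(\eta^{j-k}P_{kj})_{k,j}$. The entries $-1$ become $-\eta$, and each $e_{jk}$ is multiplied by at most $\eta^{1-n}=\eta/\Abs{\kappa}$.
\end{proof}

\section{The Brown Measures that Occur}\label{sec:main}
We can now assemble Sections \ref{sec:realize} and \ref{sec:poly}. First, we add one projection to an operator whose Brown measure lies on a hyperbola.

\begin{theorem}\label{thm:perturb}
Let $M$ be a $\mathrm{II}_1$ factor, $\mu$ a compactly supported probability measure on $\C$, $c\in\C\setminus\{0\}$, and $m\geq5$ an integer. There are Hermitian $p,q\in M$, each with $2$ atoms of equal weight, and a projection $r\in M$ of trace $1/(2m)$, such that $p+iq+cr$ has Brown measure $\mu$.
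\end{theorem}
\begin{proof}
Fix an admissible $h_0$. Choose $\kappa_0>0$ so small that $h_0\pm i^{m-1}\kappa_0$ are admissible and $\kappa=c\,i^{m-1}\kappa_0$ has modulus at most $1$. By Lemma \ref{lem:first}, there are $\zeta$ and $d=d_{\alpha,\beta}$ with $\log\hat\chi_\zeta-n\log\hat d\in\fm^4$. By Lemmas \ref{lem:algebra} and \ref{lem:products} for $\cF=\cE$, we can solve
\begin{equation}
\Lambda_d(y)=\log\hat\chi_\zeta-n\log\hat d-\Gamma\,.
\end{equation}
Take the chain based on $(d,\kappa)$ whose middle consists of $\cL_d(y)$ and $K^2$ further copies of $d$. By (\ref{eqn:list}) and (\ref{eqn:chain}), Proposition \ref{prop:complete} applies to $\psi=\chi_\zeta$. The root measure of the resulting $P$ is $\mu$ translated by $-\zeta$.

This $P$ has the form (\ref{eqn:P}) with $C=c$, and $h$ is diagonal with entries $h_0(w-\beta)$ and $h_0(w-\beta)\pm i^{m-1}\kappa_0$. Corollary \ref{cor:realize} gives an operator $X$ with $\mu_{X+\zeta}=\mu$. Take $p=\Re\zeta+Rs_1$, $q=\Im\zeta+\sqrt{R^2-\Re\beta}\,s_2$ and $r=vv^*$.
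\end{proof}

To remove the multiple of the identity, we must keep $c_1+c_2$ fixed, so Corollary \ref{cor:realize} is no longer available. We will instead shrink $\mu$ and make the $F_j$ small.

\begin{theorem}\label{thm:three}
Let $M$ be a $\mathrm{II}_1$ factor and $\mu$ a compactly supported probability measure on $\C$. Then $\mu$ is the Brown measure of a complex linear combination of $3$ projections in $M$. For any integer $m\geq5$, their traces can be taken to be $1/2$, $1/2$ and $1/(2m)$.
\end{theorem}
\begin{proof}
Write $d^\circ(z)=(z-1)^\ell=g^\circ(z^2)-\ell z\,h^\circ(z^2)$. Solving $(z+1)^\ell=\pm(z-1)^\ell$, we find that the zeros of $g^\circ$ and $h^\circ$ are the numbers
\begin{equation}
-\cot^2\frac{k\pi}{2\ell}\,,\qquad1\leq k<\ell\,,
\end{equation}
with $k$ odd for $g^\circ$ and even for $h^\circ$. They interlace and lie in $(-\ell^2,0)$. So the zeros $w_j^\circ$ of $g^\circ$ satisfy $h^\circ(w_j^\circ)/(g^\circ)'(w_j^\circ)>0$, and $w_j^\circ=\cos^2\theta_j-\ell^2\sin^2\theta_j$ for distinct $\theta_j\in(0,\pi/2)$.

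For $\epsilon>0$, let $\psi(z)=\epsilon^{\ell n}\chi((z-1)/\epsilon)$. This polynomial is flat, and its root measure is the image of $\mu$ under $\lambda\mapsto1+\epsilon\lambda$. All limits below are as $\epsilon\to0$, with $n$ and $\chi$ fixed. In particular, $\psi\to(d^\circ)^n$. For $\sigma\neq0$, put $\Theta(w)=1+\sigma(w-1)$ and
\begin{equation}
d(z)=g^\circ(z^2)+\alpha z^{\ell-2}-cz\,\sigma^{m-1}h^\circ\bigl(\Theta^{-1}(z^2)\bigr)\,.
\end{equation}
The coefficients of $t,t^2,t^3$ in $\hat d$ are $-c$, $\binom\ell2+\alpha$ and $c\sum_u\Theta(u)$, where $u$ runs over the zeros of $h^\circ$. As $\sum_u(u-1)\neq0$, we can choose $(c,\alpha,\sigma)\to(\ell,0,1)$ with $\log\hat\psi-n\log\hat d\in\fm^4$. Then $d\to d^\circ$. Put
\begin{equation}
\kappa_0=(\epsilon+\norm{\psi-d^n})^{1/2}\to0\,,\qquad\kappa=c\,\sigma^{m-1}\kappa_0\,.
\end{equation}
The element $\delta=\log\hat\psi-n\log\hat d-\Gamma$ lies in $\fm^4$ and is $O(\kappa_0^2)$.

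Use the $e_j,k_j$ given by Lemma \ref{lem:products} for $d^\circ$ and $\cE$. By Lemma \ref{lem:algebra}, the coefficients of $t^2,t^4,t^5,\dots,t^K$ are coordinates on $V_\cE(d)$. In these coordinates, $\Lambda_d(y)$ is polynomial in $(d,y)$, vanishes for $y=0$, and has invertible $y$-derivative at $(d^\circ,0)$. By the implicit function theorem, $\Lambda_d(y)=\delta$ has a solution $y=O(\kappa_0^2)$.

Form the chain as in Theorem \ref{thm:perturb}. Each $d_k$ tends to $d^\circ$. The product $d_1\cdots d_n$ is polynomial in $(d,\kappa^2,y)$ and equals $d^n$ when $\kappa=0$ and $y=0$. Therefore $\norm{\psi-d_1\cdots d_n}=O(\kappa_0^2)$. Applying Proposition \ref{prop:complete} with $\cF=\cE$, we see from (\ref{eqn:bound}) that $G\to0$. Thus $P$ has the same root measure as $\psi$, and it has the form (\ref{eqn:P}) with $C=c$ and $g\to g^\circ$.

Choose $c_1\to(1+i\ell)/2$ and $c_2\to(1-i\ell)/2$ with
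\begin{equation}
c_1+c_2=1\,,\qquad(c_1-c_2)^2=\Theta(-\ell^2)\,.
\end{equation}
Each $\rho(\theta_j)$ has a positive limit. By (\ref{eqn:w}), $w_j=\Theta(w_j^\circ)$, so $\Pi'(w_j)=\sigma^{m-1}(g^\circ)'(w_j^\circ)$. Hence $E_j$ is diagonal, with entries
\begin{equation}
\frac{h^\circ(w_j^\circ)}{(g^\circ)'(w_j^\circ)}\qquad\text{and}\qquad\frac{h^\circ(w_j^\circ)\pm\kappa_0}{(g^\circ)'(w_j^\circ)}\,,
\end{equation}
which are real and have a positive limit. Also $F_j\to0$, because $g^\circ(w_j^\circ)=0$. So Proposition \ref{prop:realize} applies for small $\epsilon$, and $\mu$ is the Brown measure of
\begin{equation}
\frac{X-1}{\epsilon}=-\frac{2c_1}{\epsilon}\,\frac{1-s_1}{2}-\frac{2c_2}{\epsilon}\,\frac{1-s_2}{2}+\frac c\epsilon\,vv^*\,.
\end{equation}
\end{proof}

We turn to the number of atoms needed in $p+iq$, beginning with the lower bound.

\begin{proposition}\label{prop:four}
Let $p,q$ be Hermitian elements of a finite factor, where $p$ has at most $4$ atoms and $q$ has $2$ atoms of equal weight. If $\int z^k\,d\mu_{p+iq}$ is real for $k=1,2,3,4$, then it is real for $k=5$. In particular, $\mu_{p+iq}$ is not the uniform measure on the five solutions of $z^5=i$.
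\end{proposition}
\begin{proof}
Let $X=p+iq$. As $\tau(q)=\Im\tau(X)=0$, the atoms of $q$ are $\pm b$ for some $b$, so $q^2=b^2$. Expanding, and using this identity and the trace property,
\begin{equation}
\begin{aligned}
\Im\tau(X^2)&=2\tau(pq)\,,&\Im\tau(X^4)&=4\tau(p^3q)-4b^2\tau(pq)\,,\\
\Im\tau(X^3)&=3\tau(p^2q)\,,\qquad&\Im\tau(X^5)&=5\tau(p^4q)-10b^2\tau(p^2q)\,.
\end{aligned}
\end{equation}
So $\tau(p^kq)=0$ for $0\leq k\leq3$. Since $p^4$ is a linear combination of $1,p,p^2,p^3$, we also have $\tau(p^4q)=0$. For the last claim, the first five moments of the stated measure are $0,0,0,0,i$.
\end{proof}

With one more atom, every measure occurs.

\begin{theorem}\label{thm:five}
Let $M$ be a $\mathrm{II}_1$ factor and $\mu$ a compactly supported probability measure on $\C$. There are Hermitian $p,q\in M$, where $p$ has at most $5$ atoms and $q$ has $2$ atoms of equal weight, such that $p+iq$ has Brown measure $\mu$.
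\end{theorem}
\begin{proof}
Take $m=5$, $c=1$ and $\cF=\cE'$, and put $\sigma=K^2/n\in(0,1)$. Let $h_0$ and $\kappa$ be as in the proof of Theorem \ref{thm:perturb}. For $\gamma\in\C$ and $\epsilon\in\R$, put
\begin{equation}
d=d_{\alpha,\beta}-\sigma\gamma z^{\ell-2}\,,\qquad d^+=d+\gamma z^{\ell-2}-\epsilon z\,h_0(z^2-\beta)\,.
\end{equation}
Consider the chain based on $(d,\kappa)$ whose middle consists of $\cL_d(y)$ and $\cL_{d^+}(y^+)$. The two lists have their own data $e_j,k_j$, to be chosen below. By (\ref{eqn:list}) and (\ref{eqn:chain}), Proposition \ref{prop:complete} applies to $\chi_\zeta$ when the following element of $\fm$ vanishes:
\begin{equation}
\Phi=\log\hat\chi_\zeta-n(1-\sigma)\log\hat d-n\sigma\log\hat d^+-\Gamma-\Lambda_d(y)-\Lambda_{d^+}(y^+)\,.
\end{equation}

First, we solve $\Phi=0$ for $\epsilon=0$. Let $W=\C(t^4+t^5)+\fm^6$, so that $\fm^4=\C t^5\oplus W$. The last three terms of $\Phi$ lie in $W$. With $x=t^2/\hat d_{\alpha,\beta}$,
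\begin{equation}
(1-\sigma)\log(1-\sigma\gamma x)+\sigma\log(1+(1-\sigma)\gamma x)\equiv-\tfrac12\sigma(1-\sigma)\gamma^2x^2\pmod{\fm^6}\,.
\end{equation}
Also $x^2=t^4+2t^5+\cdots\equiv t^5\pmod W$. So for $\epsilon=0$ and all values of the other variables,
\begin{equation}\label{eqn:modW}
\Phi\equiv\log\hat\chi_\zeta-n\log\hat d_{\alpha,\beta}+\tfrac n2\sigma(1-\sigma)\gamma^2t^5\pmod W\,.
\end{equation}
By Lemma \ref{lem:first}, choose $\zeta,\alpha,\beta$ so that $\log\hat\chi_\zeta-n\log\hat d_{\alpha,\beta}\equiv\lambda t^5\pmod W$ for some $\lambda\in\C$. Replacing $h_0$ by $h_0+\eta w^{m-3}$, with $\eta$ small and real, leaves $\zeta,\alpha,\beta$ unchanged and adds $n\eta$ to $\lambda$. It keeps $h_0$ and $h_0\pm\kappa$ admissible. We may thus assume that $\lambda\neq0$, and then (\ref{eqn:modW}) vanishes for some $\gamma=\gamma_0\neq0$. Now fix the data of the two lists by applying Lemma \ref{lem:products} to $d$ and $d^+$. By Lemma \ref{lem:algebra}, there are $y,y^+$ with $\Phi=0$.

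Next, we vary $\epsilon$. The map $\Phi$ is polynomial in $(\epsilon,\zeta,\alpha,\beta,\gamma,y,y^+)$. At our solution, its derivative in $(y,y^+)$ has range $W$. Its derivative in $(\zeta,\alpha,\beta,\gamma)$ maps onto $\fm/W$, by (\ref{eqn:modW}), Lemma \ref{lem:first} and $\gamma_0\neq0$. Hence $\Phi=0$ has solutions for all small $\epsilon$, and they converge to our solution as $\epsilon\to0$.

Apply Proposition \ref{prop:complete} to these solutions. Let $f\in M_n(\C)$ be the diagonal projection onto the positions of $\cL_{d^+}(y^+)$. Since we perturb only by $\cE'$, the resulting $P$ has the form (\ref{eqn:P}) with
\begin{equation}
C=1+\epsilon f\,,\qquad g_{m-1}=\alpha-\sigma\gamma+\gamma f\,,
\end{equation}
and $h$ is diagonal with entries $h_0(w-\beta)$ and $h_0(w-\beta)\pm\kappa$. As $\kappa$ is fixed, (\ref{eqn:bound}) shows that $g$ stays bounded as $\epsilon\to0$. So Corollary \ref{cor:realize} applies with one $R_0$ for all small $\epsilon$. For each $R\geq R_0$, it gives an $X$ with $\mu_{X+\zeta}=\mu$ and
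\begin{equation}
\Re X=Rs_1+vCv^*\,,\qquad\Im X=\sqrt{R^2-\Re\beta}\,s_2\,.
\end{equation}

It remains to choose $\epsilon$ and $R$ so that $\Re X$ has at most $5$ atoms. Multiplying (\ref{eqn:compression}) by $C^{-1}$ and taking real parts, we find
\begin{equation}
RCv^*s_1v=b-(\Re\gamma)f\,,\qquad b=-\Re(\alpha-\sigma\gamma+m\beta)\,.
\end{equation}
For real $u\neq\pm R$, we have $(u-Rs_1)^{-1}=(u+Rs_1)/(u^2-R^2)$. So $u-\Re X$ is invertible exactly when
\begin{equation}
u^2-R^2-uC-RCv^*s_1v=Q(u)+(\Re\gamma-\epsilon u)f
\end{equation}
is invertible, where $Q(u)=u^2-u-b-R^2$. The spectrum of $\Re X$ therefore lies among $\pm R$ and the zeros of the two quadratics $Q(u)$ and $Q(u)+\Re\gamma-\epsilon u$.

If $\Re\gamma_0=0$, take $\epsilon=0$, and the quadratics coincide. Otherwise, for small $\epsilon>0$, put $u_0=\Re\gamma/\epsilon$ and $R=(u_0^2-u_0-b)^{1/2}$. Then $u_0$ is a zero of both quadratics. Since $\gamma\to\gamma_0$ and $b$ is bounded, $R\to\infty$ as $\epsilon\to0$, so $R\geq R_0$ for small $\epsilon$. In either case, $p=\Re(X+\zeta)$ and $q=\Im(X+\zeta)$ are as required.
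\end{proof}

Proposition \ref{prop:four} uses the equality of the weights of $q$. We do not know whether $3$ or $4$ atoms of $p$ suffice when these weights may also depend on $\mu$.

We close with matrices, where we can ask for the least rank of the third projection. Here $n$ denotes the size of the matrices.

\begin{theorem}\label{thm:matrix}
Consider matrices $p+iq+cr\in M_n(\C)$, where $p,q$ are Hermitian with at most $2$ distinct eigenvalues each, $c\in\C$, and $r$ is a projection.
\begin{enumerate}
\item Let $n\geq8$ be divisible by $4$, and fix $c\neq0$. Every monic polynomial of degree $n$ is the characteristic polynomial of such a matrix with $r$ of rank $2$.
\item Let $n>20$. The characteristic polynomials of all such matrices with $r$ of rank $1$ lie in a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $n=4m$. After a translation, which is absorbed in $p$ and $q$, the given polynomial is $\psi_0(z^2)-cz\,\psi_1(z^2)$, with $\psi_0=w^{2m}+\cdots$ and $\psi_1=2w^{2m-1}+\cdots$. Choose $h_0$ and $\kappa\neq0$ with $h_0\pm\kappa$ admissible, and put $h_\beta(w)=h_0(w-\beta)$. Division with remainder gives $\psi_1=Sh_\beta-\kappa T$, where $S=2w^m+\cdots$ and $\deg T\leq m-2$. Put $g_\pm=(S\pm T)/2$ and $h_\pm=h_\beta\pm\kappa$. Then $g_\pm$ are monic of degree $m$, and $g_+h_-+g_-h_+=\psi_1$.

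The polynomial $g_+g_-+c^2wh_+h_--\psi_0$ has degree at most $2m-1$, and its coefficient of $w^{2m-1}$ is $2(m-1)\beta$ plus a constant. Choose $\beta$ to make this coefficient vanish. The polynomial then factors as $u_1u_2$ with $\deg u_1,\deg u_2\leq m-1$. Thus
\begin{equation}
P(z)=\begin{pmatrix}g_+(z^2)&u_1(z^2)\\u_2(z^2)&g_-(z^2)\end{pmatrix}-cz\begin{pmatrix}h_+(z^2)&0\\0&h_-(z^2)\end{pmatrix}
\end{equation}
has determinant $\psi_0(z^2)-cz\,\psi_1(z^2)$. Corollary \ref{cor:realize} with $B=M_2(\C)$ gives a matrix $X$ of the required form with $\Abs{\det(z-X)}=\Abs{\det P(z)}$ outside a finite set. Both determinants are monic polynomials, so they are equal.

(2) We may assume that $p+iq+cr$ has distinct eigenvalues. Write $p+iq=\zeta+as_1+ibs_2$, with $a,b$ real and $s_1,s_2$ symmetries. Each joint eigenspace of $s_1,s_2$ has dimension at most $2$, since otherwise its intersection with $\ker r$ would give a repeated eigenvalue.

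Adjoin at most $4$ joint eigenvectors, on which $r=0$, so that joint eigenspaces with opposite signs have equal dimensions. The enlarged space has dimension $2N\leq n+4$, and it splits into $N$ planes on which $s_1$ and $s_2$ have trace $0$. On the $j$-th plane, the square of $as_1+ibs_2$ is a scalar $w_j$ with real part $\xi=a^2-b^2$.

Write $r=vv^*$, and let $v_j$ be the component of $v$ in the $j$-th plane. As in Proposition \ref{prop:realize}, the characteristic polynomial of the enlarged matrix, evaluated at $z+\zeta$, is $g(z^2)-cz\,h(z^2)$, where $g$ is monic of degree $N$ and
\begin{equation}
h(w)=\sum_j\norm{v_j}^2\prod_{k\neq j}(w-w_k)\,.
\end{equation}
So $i^{1-N}h(\xi+iy)$ is a real monic polynomial in $y$. Together with $g,\xi,c,\zeta$, this accounts for $(N-1)+2N+5=3N+4$ real parameters. The original characteristic polynomial is one of finitely many monic divisors of the enlarged one. It therefore lies in a fixed semialgebraic set of real dimension at most $3n/2+10$, which is less than $2n$ when $n>20$.
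\end{proof}

\end{document}
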